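# Online Learning of the Kalman Filter under Data Loss: Roots of Unity Determine the Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of an unknown, partially observed, non-explosive linear Gaussian system when some observations are lost. The losses are arbitrary, except that each sensor reports with bounded gaps. Without losses, the regret against the Kalman filter is known to be polylogarithmic in the horizon $N$. We show that with losses the optimal regret is determined by an arithmetic property of the minimal polynomial of the state matrix. Let $r$ be the largest integer such that two distinct roots on the unit circle, both of multiplicity at least $r$, have a ratio that is a root of unity. Put $r=0$ if there is no such pair. A single parameter-free algorithm has, almost surely, regret $O(\log^2N)$ if $r=0$ and $O(N^{2r-1}\log^2N)$ otherwise. The power of $N$ is optimal for every minimal polynomial, even when the state matrix is known and the Kalman filter has bounded error. The upper bound rests on the Skolem–Mahler–Lech theorem. The lower bound constructs curves of systems that periodic sampling cannot distinguish.

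## 1 Introduction

The Kalman filter (Kalman, 1960) handles missing measurements by skipping the corresponding updates, and it remains optimal when it does so. This makes it a standard tool for estimation over lossy networks (Sinopoli et al., 2004). It does, however, require a model.

Tsiamis and Pappas (2020) showed that with complete data the model is almost unnecessary. Online least squares has polylogarithmic regret against the Kalman filter for every non-explosive system, and the bound does not deteriorate near instability. Their key tool is the minimal polynomial of the state matrix. It expresses each observation, however large, as a combination of the last few *consecutive* observations plus a small residual.

We ask what remains when consecutive observations are unavailable. *Which minimal polynomials still allow logarithmic regret under every pattern of short outages, and what is the regret for the others?*

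An example shows that something can go wrong. Let the state matrix be a reflection of the plane about an unknown axis, and observe the state in isotropic noise. At even times we see a random walk whose law does not depend on the axis. At a rare odd time $N$ we must reflect a vector of length about $\sqrt N$ about that axis. The Kalman filter has bounded error, but a learner's squared error is nearly of order $N$. We show that the cause is the ratio $-1$ between the two eigenvalues. An integrator of any order grows at least as fast, and yet it can be learned with polylogarithmic regret.

Our contributions are the following.

**The exact regret exponent.** We associate with each minimal polynomial an integer $r$, its resonance order. The optimal regret exponent over loss patterns with bounded gaps is $\max\{2r-1,0\}$. In particular, no minimal polynomial has an exponent strictly between $0$ and $1$.

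**One algorithm for all systems.** The upper bound is attained without knowing the state dimension, the gap bound or $r$. It needs neither observability nor controllability. The result is statistical, and the algorithm is not computationally efficient.

**A local lower bound.** Hard instances need no special symmetry. Under mild conditions, a hard family passes through every resonant system whose Kalman filter tolerates the corresponding subsampling. Every learner fails on almost every member of the family.

**The role of the assumptions.** Bounds that are uniform over loss patterns must depend on the stability gap $1/(1-\rho(A))$. Also, the result for $r=0$ fails if the gaps are allowed to grow, however slowly.

### 1.1 Related work

With complete data, polylogarithmic regret was obtained by Tsiamis and Pappas (2020), Ghai et al. (2020) and Rashidinejad et al. (2020). Qian and Zheng (2025) proved an $O(\log^3N)$ bound. Pai and Zheng (2026) treat nonstochastic noise by centering a regression at a rough forecast, called a hint. Their hints use complete data, together with either a known model or a real spectrum. We also separate the problem into a hint and a refinement, and the main work in our upper bound is to build hints from incomplete data.

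Anava et al. (2015) compete with autoregressive predictors under arbitrary missing data. Ruwanpathirana et al. (2026) estimate structured transition matrices from missing observations. We know of no earlier characterization of the regret for marginally stable systems under arbitrary losses.

For *known* systems, roots of unity are a familiar obstruction. They appear in pathological sampling (Kalman et al., 1963) and in the eigenvalue cycles of Park and Sahai (2011). Jungers et al. (2018) decide observability under data loss using Skolem's theorem and compactness, and our Lemma 1 applies these ideas to the difference of two candidate models. Our lower bound concerns a different obstruction, since it holds when the subsampled system is detectable. It is closer to the aliasing problem of econometrics (Phillips, 1973; Hansen and Sargent, 1983).

The algorithm borrows identification by enumeration (Gold, 1967), adaptation through intervals of increasing width (Goldenshluger and Nemirovski, 1997), and exponential weights with adaptive clipping (Cesa-Bianchi and Lugosi, 2006; Gerchinovitz, 2013).

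**Paper organization.** Section 2 states the problem, Section 3 gives the algorithm, and Section 4 contains the main results. Sections 5 and 6 discuss extensions and open questions. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $A^*$ for the conjugate transpose and $\rho(A)$ for the spectral radius. Also $x_+=\max\{x,0\}$ and $\mathbb N=\{0,1,\dots\}$. In regret bounds, $O(\cdot)$ denotes an upper bound.

## 2 Problem Formulation

Consider the system

$$
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}
$$

with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The variables $x_0\sim\mathcal N(0,\Sigma_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are independent.

**Assumption 1.** $\rho(A)\le1$ and $R\succ0$.

A *schedule* is a deterministic sequence of sets $S_k\subseteq\{1,\dots,m\}$. The reading $y_{k,j}$ of sensor $j$ is delivered if $j\in S_k$ and is lost otherwise. A subset of an interval of integers is *$g$-dense* if it meets every run of $g$ consecutive integers in that interval.

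**Assumption 2.** The schedule has *gap at most $g$* for some finite $g$. That is, $\{k:j\in S_k\}$ is $g$-dense in $\mathbb N$ for every sensor $j$.

At time $k$ the learner predicts $\tilde y_k$ from the readings delivered earlier. It then sees $S_k$ and the new readings. Let $\hat y_k$ be the conditional mean of $y_k$ given the earlier delivered readings. With $\|v\|_k^2=\sum_{j\in S_k}v_j^2$, the regret is

$$
\mathcal R_N=\sum_{k=0}^N\|y_k-\tilde y_k\|_k^2-\sum_{k=0}^N\|y_k-\hat y_k\|_k^2. \tag{2}
$$

Only delivered readings are scored, so the learner receives feedback on every error for which it pays.

**Problem 1.** Let $a$ be a nonconstant real monic polynomial with roots in the closed unit disc. Find the infimum $\gamma^\star(a)$ of the numbers $\gamma>0$ with the following property: some learner has $\mathcal R_N=O(N^\gamma)$ almost surely, for every system whose state matrix has minimal polynomial $a$ and every schedule satisfying Assumption 2.

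### 2.1 Background on filtering and recurrences

The prediction $\hat y_k$ is computed by the time-varying Kalman filter. We need two facts about it. First, if $\Gamma$ is the covariance of the stacked outputs and $O$ indexes the readings delivered before time $k$, then

$$
\hat y_k=\Gamma_{k,O}\Gamma_{O,O}^{-1}y_O. \tag{3}
$$

Second, the innovation $e_k=y_k-\hat y_k$ is a centered Gaussian vector independent of $y_O$.

A sequence $f$ on an interval of integers *solves* a polynomial $p(z)=\sum_ip_iz^i$ if $\sum_ip_if(t+i)=0$ whenever all the terms are defined. If $p(0)\ne0$, the solutions on $\mathbb N$ are the sums $\sum_\lambda P_\lambda(t)\lambda^t$ over the roots of $p$, where $P_\lambda$ is a polynomial of degree less than the multiplicity of $\lambda$.

**Proposition 1 (Skolem–Mahler–Lech; Lech, 1953).** *The zero set of a complex linear recurrence sequence is the union of a finite set and finitely many infinite arithmetic progressions.*

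Let $a$ be the minimal polynomial of $A$. For a root $\lambda$ on the unit circle, let $\kappa_\lambda$ be its multiplicity. Put $\kappa=\max_\lambda\kappa_\lambda$. Two distinct roots on the unit circle *resonate* if their ratio is a root of unity. The *resonance order* is

$$
r=\max\{\min(\kappa_\lambda,\kappa_\mu):\lambda\text{ and }\mu\text{ resonate}\}. \tag{4}
$$

Empty maxima are zero, so $0\le r\le\kappa$.

## 3 Online Prediction Algorithm

The algorithm first computes a hint $h_k$, whose purpose is to remove the large part of $y_k$. It then aggregates Kalman filters whose predictions are clipped around the hint.

**Fitting rules.** A *rule* consists of a window length $L$ and a closed box $\mathcal B$ with rational corners in the coefficient space of real monic polynomials of some degree $1\le d\le L$. For sensor $j$ at time $k$, let $W$ be the set of its delivery times in $[k-L,k-1]$. Among the real sequences $f$ on $[k-L,k]$ that solve some member of $\mathcal B$, the rule selects one whose misfit

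$$
\max_{t\in W}|y_{t,j}-f(t)|
$$

is within $1$ of the infimum. It outputs $f(k)$. To be definite, it takes the first such sequence in a fixed enumeration of rational coefficients and initial values. It outputs $0$ if $k<L$ or $W$ is empty.

Number these rules $1,2,\dots$, and let rule $0$ always output $0$. Let $Y_k$ be one plus the largest magnitude of a reading delivered before time $k$. If $i$ equals $2^\nu$ times an odd number, *candidate $i$* is the output of rule $\nu$ clipped to $[-iY_k,iY_k]$. Thus each rule occurs with arbitrarily large indices.

**Testing candidates.** Since $r$ is unknown, we test candidates at all levels $\ell\in\mathbb N$, using the scales

$$
\psi_\ell(k)=\sqrt{(k+2)^{(2\ell-1)_+}\log(k+3)}.
$$

At level $\ell$, candidate $i$ claims that the next reading lies within $i\psi_\ell(k)$ of its forecast. When a delivered reading contradicts this, we record a *miss* and move to candidate $i+1$.

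**Models.** For integers $n',p\ge1$, consider all tuples $(A',C',F_Q,F_R,F_0)$ with state dimension $n'$, entries in $2^{-p}\mathbb Z\cap[-2^p,2^p]$, and $F_R$ invertible. The last three matrices are square, and they define the covariances $F_QF_Q^*$, $F_RF_R^*$ and $F_0F_0^*$. Spread mass $2^{-n'-p}$ uniformly over these tuples. This gives a prior $\pi$ on a countable set $\Theta$. Let $\hat y_k^\theta$ be the Kalman prediction of model $\theta\in\Theta$.

> **Algorithm 1**
>
> Set $i_{j,\ell}=1$ for all sensors $j$ and levels $\ell$. Set $M=1$ and $\omega=\pi$.
>
> For $k=0,1,\dots$:
>
> 1. For each $j$ and each $\ell\le k$, let $I_{j,\ell}$ be the closed interval of radius $i_{j,\ell}\psi_\ell(k)$ centered at the forecast of candidate $i_{j,\ell}$ for sensor $j$.
> 2. Obtain $h_{k,j}$ by projecting $0$ onto $I_{j,0}$, the result onto $I_{j,1}$, and so on up to $I_{j,k}$.
> 3. Obtain $f_k^\theta$ by clipping each coordinate of $\hat y_k^\theta$ to within $M$ of $h_k$. Predict $\tilde y_k=\sum_\theta\omega_\theta f_k^\theta\big/\sum_\theta\omega_\theta$.
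> 4. Observe the delivered readings. For $j\in S_k$ and $\ell\le k$, increase $i_{j,\ell}$ by one if $y_{k,j}\notin I_{j,\ell}$.
> 5. If $|y_{k,j}-h_{k,j}|\le M$ for all $j\in S_k$, multiply each $\omega_\theta$ by $\exp(-\|y_k-f_k^\theta\|_k^2/(8mM^2))$. Otherwise, raise $M$ to the least power of two for which these inequalities hold, and reset $\omega=\pi$.

## 4 Regret Analysis

The outputs can have variance of order $k^{2\kappa-1}$. Our first result shows that, apart from the effect of finitely many rounds, the learner pays only for the resonant part of this growth.

**Theorem 1 (Upper bound).** *Under Assumption 1, for each $g$ there is a constant $c$, depending only on the system and $g$, such that the following holds for every $\delta\in(0,1)$ with probability at least $1-\delta$. For every schedule with gap at most $g$, there is a set $\mathcal E$ of at most $c\log(2/\delta)$ rounds such that Algorithm 1 satisfies, for all $N\ge2$,*

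$$
\mathcal R_N\le c\log^2(2/\delta)\left(N^{(2r-1)_+}+\tau_N^{(2\kappa-1)_+}\right)\log^2N, \tag{5}
$$

*where $\tau_N=\max(\{1\}\cup(\mathcal E\cap[0,N]))$. In particular, for every schedule with bounded gaps, almost surely*

$$
\mathcal R_N=O\big(N^{(2r-1)_+}\log^2N\big).
$$

The term involving $\tau_N$ cannot be removed, as Section 5 shows.

For the lower bound, the *size* of a real Jordan block means the size of the associated complex Jordan block. Recall that a pair $(B,C)$ is detectable if $Cv\ne0$ for every eigenvector $v$ of $B$ whose eigenvalue has modulus at least one.

**Theorem 2 (Local lower bound).** *Consider a system satisfying Assumption 1, with $Q\succ0$. Suppose that two different blocks of the real Jordan form of $A$ have unit-circle eigenvalues $\lambda$ and $\mu$, respectively, with $\lambda\ne\mu$ and $\lambda^q=\mu^q$. Let $r_0$ be the smaller of their sizes. Suppose also that $(A^q,C)$ is detectable.*

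*Then there is a smooth curve of systems, indexed by $s\in[0,s_0]$ with $s_0>0$, that starts at the given system and keeps $A$ and $R$ fixed. For every positive function $\varphi(N)\to\infty$, there are a schedule with gap at most $q$ and times $N_1<N_2<\cdots$ such that:*

1. *For every $s$, the Kalman prediction error has bounded covariance.*
2. *For every learner and Lebesgue-almost every $s$, almost surely*
$$
\mathcal R_{N_j}\ge N_j^{2r_0-1}/\varphi(N_j)\quad\text{for all large }j.
$$

*The learner may be randomized and may know the curve and the schedule.*

**Corollary 1 (Exact exponent).** *For every $a$ in Problem 1, $\gamma^\star(a)=(2r-1)_+$.*

*Proof.* Theorem 1 gives the upper bound. If $r\ge1$, let $A$ be the direct sum of two companion matrices of $a$, and let $C=Q=R=\Sigma_0=I$. Choose $\lambda,\mu$ attaining (4). Apply Theorem 2 to the block of $\lambda$ in the first copy and the block of $\mu$ in the second. ∎

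| Dynamics | Minimal polynomial | $\kappa$ | $r$ | $\gamma^\star$ |
|---|---|---|---|---|
| Integrator of order $d$ | $(z-1)^d$ | $d$ | $0$ | $0$ |
| Oscillator, $\alpha$ irrational | $(z^2-2z\cos2\pi\alpha+1)^d$ | $d$ | $0$ | $0$ |
| Monthly seasonality | $z^{12}-1$ | $1$ | $1$ | $1$ |
| Seasonality with a trend | $(z-1)(z^{12}-1)$ | $2$ | $1$ | $1$ |
| Iterated reflection | $(z^2-1)^d$ | $d$ | $d$ | $2d-1$ |

With complete data, every row has polylogarithmic regret.

### 4.1 Regret analysis overview

**The nonresonant factor.** Define the real monic polynomial

$$
b(z)=\sum_ib_iz^i=\prod_{|\lambda|=1}(z-\lambda)^{(\kappa_\lambda-r)_+}, \tag{6}
$$

where the product is over roots of $a$. By (4), no two roots of $b$ resonate. Yet $b$ removes enough growth that the filtered output $u_k=\sum_ib_iy_{k+i}$ has variance $O(k^{(2r-1)_+})$. Randomness enters the upper bound only through

$$
Z=\max\left\{1,\ \sup_k\frac{\|u_k\|_\infty}{\psi_r(k)},\ \sup_k\frac{\|y_k\|_\infty}{\psi_\kappa(k)}\right\}.
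$$

This variable does not depend on the schedule, and it has Gaussian tails (Lemma A.1).

**Extrapolation.** On a short window, the outputs are close to a solution of $b$. A fitting rule returns a solution of some other polynomial $b'$, and the difference of the two solves $bb'$. We therefore apply the next lemma to $p=b^2$.

**Lemma 1 (Stable extrapolation).** *Let $p$ be a nonconstant real monic polynomial whose roots lie on the unit circle and do not resonate. For every $g$ there are $L\ge\max\{g,\deg p\}$, a constant $K$, and a neighborhood $\mathcal U$ of $p$ among monic polynomials of the same degree, such that*

$$
|f(L)|\le K\max_{t\in W}|f(t)|
$$

*whenever $f$ solves a member of $\mathcal U$ on $[0,L]$ and $W$ is $g$-dense in $[0,L-1]$.*

The neighborhood does not shrink as the state grows. Hence one fixed rule is accurate forever, and the enumeration stops at every level $\ell\ge r$.

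**Lemma 2 (Hint accuracy).** *There is a set $\mathcal E$ of at most $cZ^2$ rounds such that, for $j\in S_k$,*

$$
|y_{k,j}-h_{k,j}|\le\begin{cases}cZ\psi_r(k),&k\notin\mathcal E,\\ cZ^2\psi_\kappa(k),&k\in\mathcal E.\end{cases}
$$

**Aggregation.** The second stage turns hint accuracy into regret at the cost of one logarithm.

**Lemma 3.** *Let $D_N$ be the maximum of $1$ and of $|y_{k,j}-h_{k,j}|$ over $k\le N$ and $j\in S_k$. Then $\mathcal R_N\le c(D_N^2\log N+Z^2)$ for $N\ge2$.*

**Aliasing.** Consider a continuous family $(A_s,C,Q_s,R,\Sigma_0)$, with $s\in[0,s_0]$. Call it *$(q,r_0)$-aliased* if two conditions hold. First, the matrices

$$
B=A_s^q,\qquad P=\sum_{i<q}A_s^iQ_s(A_s^i)^*\succ0 \tag{7}
$$

do not depend on $s$. Second, for all $s\ne s'$,

$$
\liminf_{T\to\infty}\ T^{1-2r_0}\sum_{k<T}\|C(A_s-A_{s'})B^k\|_F^2>0. \tag{8}
$$

By (7), the members look identical at multiples of $q$. By (8), they disagree strongly about the following step.

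**Lemma 4 (Aliased curves).** *Under the hypotheses of Theorem 2, there is a smooth curve starting at the given system, with $A$ and $R$ fixed, that is $(q,r_0)$-aliased with $B=A^q$ after an $s$-dependent change of state coordinates.*

The difficulty is in matching the noise. Resonance gives $A^q$ a continuum of $q$-th roots, but it also makes the map $Q\mapsto P$ singular. We show that the resulting constraints can be met by mapping longer Jordan chains onto shorter ones. This leaves a map in the opposite direction free to move the prediction.

**Lemma 5 (One bad round).** *Draw $s$ uniformly in a $(q,r_0)$-aliased family. Fix $t_0\in q\mathbb N$ and any schedule up to time $t_0$. For $t\in q\mathbb N$ with $t>t_0$, deliver all sensors at the multiples of $q$ in $(t_0,t]$, and nothing else in that interval. If $\varepsilon(t)=o(t^{r_0-1/2})$, then*

$$
\sup_{\text{learners}}\mathbb P\big(\|y_{t+1}-\tilde y_{t+1}\|\le\varepsilon(t)\big)\longrightarrow0\qquad\text{as }t\to\infty.
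$$

Repeating this construction gives the schedule of Theorem 2.

## 5 Extensions

**Dependence on the stability gap.** For a fixed schedule, the exceptional rounds eventually end. However, a schedule can postpone one of them until the horizon.

**Proposition 2.** *Let $C=Q=R=\Sigma_0=I$, and let $N\ge3$ be odd. Deliver all sensors at even times and at time $N$, and nothing otherwise. For every learner, one of the two systems with state matrices $A$ and $-A$ satisfies*

$$
\mathbb E\mathcal R_N\ge\sum_{t=2}^N\|A^t\|_F^2.
$$

If $\kappa\ge1$, the right side has order $N^{2\kappa-1}$, which matches the exceptional term in (5). For a scalar $A=\rho\in(0,1)$, it tends to $\rho^4/(1-\rho^2)$. So with gap two, a bound that is uniform over schedules must already depend on the stability gap.

**A prescribed gap.** Short outages cannot exploit every resonance. Let $r_g$ be the largest $\ell\ge1$ such that some nonzero sequence $\sum_{\kappa_\lambda\ge\ell}c_\lambda\lambda^t$, with constant complex coefficients, vanishes on a $g$-dense subset of $\mathbb N$. Put $r_g=0$ if there is no such $\ell$. Then $r_1=0$ and $r_g\le r$, with equality for large $g$.

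**Proposition 3.** *Theorem 1 holds with $r_g$ in place of $r$. If each root of $a$ resonates with at most one other root, then $(2r_g-1)_+$ is the optimal exponent over schedules with gap at most $g$.*

For instance, suppose there is a single resonant pair, whose ratio has order $q$. The exponent then jumps from $0$ to $2r-1$ exactly at $g=q$.

**Growing gaps.** Assumption 2 cannot be replaced by a growth condition.

**Proposition 4.** *Let $g(k)\ge1$ be nondecreasing and unbounded, and let $\varphi(N)\to\infty$ be positive. There are an irrational $\alpha$ and a schedule with a full delivery in $[k-g(k),k-1]$ for each $k\ge1$, such that the following holds. Let $A_s$ rotate $\mathbb R^3$ by the angle $2\pi\alpha$ about the axis $(\cos s,\sin s,0)$, and let $C=Q=R=\Sigma_0=I$. Then $r=0$, but for every learner and almost every $s\in[0,1]$, almost surely $\mathcal R_N\ge N/\varphi(N)$ infinitely often.*

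## 6 Conclusion and Future Work

We determined, for every minimal polynomial, the optimal regret exponent for learning the Kalman filter under arbitrary losses with bounded gaps. Polylogarithmic regret survives exactly when no two distinct eigenvalues on the unit circle have a ratio that is a root of unity.

Several questions remain open. Our constants come from a compactness argument, and we have not matched the logarithmic factors. We do not know whether an efficient algorithm attains the exponent. For a prescribed gap, the exponent is undetermined in general when three or more roots resonate with each other. Finally, Theorem 2 excludes a resonance between the two conjugate eigenvalues of a single real Jordan block. This does not affect Corollary 1, but the local exponent at such a system may be smaller.

# Appendix

Appendix A collects facts about linear systems and recurrences. Appendices B and C prove Theorems 1 and 2, and Appendix D proves the extensions. The letter $c$ denotes a positive constant that may change from line to line. In Appendices A and B it depends only on the system and $g$.

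## A Linear systems and recurrences

**Lemma A.1 (Growth).** *With probability at least $1-\delta$, $Z^2\le c\log(2/\delta)$.*

*Proof.* Consider a Jordan block $\lambda I+J$ of $A$ with $|\lambda|=1$. We have $J^{\kappa_\lambda}=0$, and on this block $b(A)$ contains the factor $J^{(\kappa_\lambda-r)_+}$. In the binomial expansion of $A^t$, only the terms $\binom ti\lambda^{t-i}J^i$ with $i<r$ survive multiplication by $b(A)$. Stable blocks decay geometrically. Hence

$$
\sum_{t\le k}\|b(A)A^t\|^2\le c(k+2)^{(2r-1)_+}.
$$

By (1), $u_k$ equals $Cb(A)x_k$ plus a noise term of bounded variance. So each coordinate of $u_k$ is a centered Gaussian with variance at most $c(k+2)^{(2r-1)_+}$. The same argument with $b=1$ bounds the variance of $y_{k,j}$ by $c(k+2)^{(2\kappa-1)_+}$.

For $z^2\ge\max\{8c,1\}$, a union bound now gives

$$
\mathbb P(Z>z)\le4m\sum_{k\ge0}(k+3)^{-z^2/(2c)}\le4m\,3^{-z^2/(4c)}.\qquad∎
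$$

**Lemma A.2 (Dense zeros).** *Let $f(t)=\sum_{\lambda\in\Lambda}P_\lambda(t)\lambda^t$ be a nonzero sequence, where $\Lambda$ is a finite subset of the unit circle and the $P_\lambda$ are polynomials. Suppose that $f$ vanishes on a $g$-dense subset of $\mathbb N$. Then so does some nonzero sequence $\sum_{\lambda\in\Lambda'}c_\lambda\lambda^t$, where $\Lambda'\subseteq\Lambda$ consists of at least two pairwise resonant numbers.*

*Proof.* By Proposition 1, there are a modulus $q$ and a set $U$ of residues such that, for large $t$, $f(t)=0$ exactly when $t\bmod q\in U$. The union of these residue classes is periodic and eventually $g$-dense, so it is $g$-dense. For $t_0\in U$ and large $j$,

$$
0=f(t_0+qj)=\sum_\beta\beta^j\sum_{\lambda:\lambda^q=\beta}\lambda^{t_0}P_\lambda(t_0+qj).
$$

The sequences $j^i\beta^j$ are linearly independent on every tail of $\mathbb N$. Thus $\sum_{\lambda^q=\beta}\lambda^{t_0}P_\lambda$ is the zero polynomial, for each $\beta$ and each $t_0\in U$.

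Choose $\beta$ and $i$ so that the coefficients $c_\lambda$ of $t^i$ in $P_\lambda$, for $\lambda^q=\beta$, are not all zero. Then $\sum_{\lambda^q=\beta}c_\lambda\lambda^t$ vanishes on every class in $U$. It has at least two terms, because a single term never vanishes. ∎

**Proof of Lemma 1.** Suppose that for every $L\ge\max\{g,\deg p\}$, some nonzero solution of $p$ vanishes on a $g$-dense set $W_L\subseteq[0,L-1]$. Normalize its vector of $\deg p$ initial values to have norm one. Along a subsequence, these vectors converge and the indicator functions of the $W_L$ converge pointwise. The limit is a nonzero solution that vanishes on a $g$-dense subset of $\mathbb N$. This contradicts Lemma A.2.

Hence, for some such $L$, the linear map from initial values to $(f(t))_{t\in W}$ is injective for every $g$-dense $W\subseteq[0,L-1]$. There are finitely many such sets, and each map depends continuously on the polynomial. On a small neighborhood of $p$, the least singular values of these maps are therefore bounded below, and the map from initial values to $f(L)$ is bounded. ∎

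## B Proof of Theorem 1

**Lemma B.1 (A good rule).** *There are a rule $\nu$ and a constant $c_1\ge1$, depending only on the system and $g$, with the following property. For every schedule with gap at most $g$, the output $\phi_{k,j}$ of the rule satisfies*

$$
|\phi_{k,j}-y_{k,j}|\le c_1Z\psi_r(k),\qquad|\phi_{k,j}|\le c_1Y_k\qquad\text{for all }k,j.
$$

*Proof.* If $b=1$, then $u_k=y_k$ and rule $0$ works. Otherwise, take $L,K,\mathcal U$ from Lemma 1 with $p=b^2$. Choose a rational box $\mathcal B\ni b$ such that $bb'\in\mathcal U$ for all $b'\in\mathcal B$. We use the rule $(L,\mathcal B)$.

For $k<L$ the output is zero, and $|y_{k,j}|\le Z\psi_\kappa(L)$. Now let $k\ge L$. Let $f^\circ$ be the solution of $b$ on $[k-L,k]$ that has the same first $\deg b$ values as $y_{\cdot,j}$. The difference $y_{\cdot,j}-f^\circ$ has zero initial values and obeys the recurrence of $b$ with forcing term $u_{\cdot,j}$. Since $L$ is fixed, on the whole window

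$$
|y_{t,j}-f^\circ(t)|\le\epsilon:=cZ\psi_r(k).
$$

The selected sequence $f$ therefore has misfit at most $\epsilon+1$. It solves some $b'\in\mathcal B$. So $f-f^\circ$ solves $bb'\in\mathcal U$ and is bounded by $2\epsilon+1$ on $W$. Lemma 1 gives

$$
|f(k)-y_{k,j}|\le K(2\epsilon+1)+\epsilon.
$$

The zero sequence has misfit at most $Y_k-1$. Hence $f$ has misfit at most $Y_k$, and $|f|\le2Y_k$ on $W$. Since $f$ also solves $bb'$, Lemma 1 gives $|f(k)|\le2KY_k$. ∎

### B.1 Proof of Lemma 2

Let $i^\star$ be the least odd multiple of $2^\nu$ with $i^\star\ge c_1Z$. Then $i^\star\le cZ$. By Lemma B.1, candidate $i^\star$ is unaffected by clipping and never misses at a level $\ell\ge r$. Thus $i_{j,\ell}\le i^\star$ at all times for these levels.

If $\ell\ge\kappa+1+\log_2Z$, then

$$
\psi_\ell(k)\ge2^{\ell-\kappa-1/2}\psi_\kappa(k)\ge Z\psi_\kappa(k)\ge|y_{k,j}|.
$$

At these levels candidate $1$, which forecasts zero, never misses. Let $\mathcal E$ be the set of rounds with a miss at some level $\ell\ge r$. It follows that

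$$
|\mathcal E|\le m\,i^\star(\kappa+2+\log_2Z)\le cZ^2.
$$

Note that $Y_k\le2Z\psi_\kappa(k)$. Note also that the projection of a point onto an interval lies between that point and the center of the interval. There are three cases.

*Case $k<r$.* All indices are at most $k+1\le r$. So $|h_{k,j}|\le rY_k\le cZ$, and also $|y_{k,j}|\le cZ$. Both claimed bounds hold.

*Case $k\ge r$ and $k\notin\mathcal E$.* For $j\in S_k$, the reading lies in $I_{j,\ell}$ for all $r\le\ell\le k$. After the projection onto $I_{j,r}$, the error is at most $2i^\star\psi_r(k)$. Projections onto intervals that contain the reading cannot increase it.

*Case $k\ge r$ and $k\in\mathcal E$.* After the projection onto $I_{j,r}$, the point has magnitude at most $i^\star(Y_k+\psi_r(k))$. All later centers have magnitude at most $i^\star Y_k$, so this bound persists. The error is therefore at most $cZ^2\psi_\kappa(k)$. ∎

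### B.2 Proof of Lemma 3

**Regret against a fixed model.** Fix $\theta\in\Theta$. Consider the rounds that use a given value of $M$ and cause no reset, and put $\eta=1/(8mM^2)$. In these rounds every clipped prediction has loss at most $4mM^2=1/(2\eta)$.

The function $v\mapsto e^{-\eta\|v\|^2}$ is concave on the ball $\|v\|^2\le1/(2\eta)$. By Jensen's inequality, each such round multiplies the total weight by at most $\exp(-\eta\|y_k-\tilde y_k\|_k^2)$. The total weight starts at $1$ and is always at least $\omega_\theta$. So the learner's loss over these rounds exceeds that of $f^\theta$ by at most $8mM^2\log(1/\pi_\theta)$. Moreover, the loss of $f^\theta$ is at most that of $\hat y^\theta$, because the delivered readings lie in the clipping intervals.

A round that raises the radius to $M'$ costs the learner at most $4mM'^2$. The radii are distinct powers of two not exceeding $2D_N$, so their squares sum to at most $16D_N^2/3$. Altogether,

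$$
\sum_{k\le N}\left(\|y_k-\tilde y_k\|_k^2-\|y_k-\hat y_k^\theta\|_k^2\right)\le43\,mD_N^2\left(1+\log\frac1{\pi_\theta}\right). \tag{9}
$$

**Approximating the true filter.** Round the entries of $A,C,Q^{1/2},R^{1/2},\Sigma_0^{1/2}$ to multiples of $\epsilon=2^{-p}$. Here $p=\lceil c'\log N\rceil$, with $c'$ a sufficiently large constant. This gives a model $\theta\in\Theta$ with $\log(1/\pi_\theta)=O(\log N)$. In the rest of this step, the exponents $c$ do not depend on $c'$.

Let $A'$ be the rounded state matrix, $\xi=\|A'-A\|\le n\epsilon$, and $H=\max_{t\le N}\|A^t\|\le N^c$. For large $c'$ we have $NH\xi\le1$. Expanding the power gives, for $t\le N$,

$$
\|A'^t-A^t\|\le H\big((1+H\xi)^t-1\big)\le2NH^2\xi.
$$

Hence the true and rounded covariances of $(y_0,\dots,y_N)$ satisfy $\|\Gamma\|\le N^c$ and $\|\Gamma'-\Gamma\|\le N^c\epsilon$. Since $\Gamma\succeq\sigma_{\min}(R)I$, all principal submatrices of $\Gamma$ and $\Gamma'$ have inverses of norm at most $2/\sigma_{\min}(R)$. Also $\|y_O\|\le N^cZ$.

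By (3), for every schedule and all $k\le N$,

$$
\|y_k-\hat y_k\|\le N^cZ,\qquad\|\hat y_k^\theta-\hat y_k\|\le N^c\epsilon Z.
$$

The cumulative losses of the two filters thus differ by at most $N^c\epsilon Z^2\le Z^2$. Together with (9), this proves the lemma. ∎

### B.3 Final step

Lemma 2 gives $D_N^2\le cZ^2\psi_r(N)^2+cZ^4\psi_\kappa(\tau_N)^2$. Substituting this into Lemma 3 and applying Lemma A.1 proves (5). Almost surely $Z$ is finite, so $\mathcal E$ is finite and $\tau_N$ is bounded. This proves the second claim of Theorem 1. ∎

## C Proof of Theorem 2

### C.1 Proof of Lemma 4

Put $B=A^q$. On real symmetric matrices, define $\Phi(X)=\sum_{i<q}A^iX(A^i)^*$, and put $P=\Phi(Q)\succ0$.

**Coordinates.** The real Jordan form of $A$ splits $\mathbb C^n$ into the stable subspace and complex Jordan blocks $V_1,V_2,\dots$ with eigenvalues on the unit circle. Each real block is a self-conjugate $V_i$ or a conjugate pair. List the $V_i$ by nonincreasing dimension, with conjugate pairs adjacent.

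On $V_i$ write $B=\beta_ie^J$, where $|\beta_i|=1$ and $J$ is nilpotent with a single chain. Set $J=0$ on the stable subspace. Choose generators $\zeta_i$, compatibly with conjugation, so that $\zeta_i,J\zeta_i,\dots$ span $V_i$. Let $\ell_i^*$ be the functional that equals $1$ at $\zeta_i$ and vanishes on $JV_i$, on the other blocks and on the stable subspace.

We use two real vector spaces:

- $\mathcal Y$ consists of the real symmetric matrices $Y$ with $B^*YB=Y$.
- $\mathcal L$ consists of the real matrices that commute with $B$, vanish on the stable subspace, and map each real block into the sum of itself and the later real blocks.

**Step 1: for each nonzero $Y\in\mathcal Y$ there is $X\in\mathcal L$ with $\operatorname{tr}(YXP)\ne0$.**

We have $w^*Yv=(B^kw)^*Y(B^kv)$ for all $k$. If $v$ is in the stable subspace, the right side tends to zero, so $Yv=0$. For $w\in V_i$ and $v\in V_j$,

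$$
w^*Yv=(\bar\beta_i\beta_j)^k\,(e^{kJ}w)^*Y(e^{kJ}v).
$$

The last factor is a polynomial in $k$ that is bounded on $\mathbb N$, so it is constant. It follows that $J^*Y+YJ=0$, and that $w^*Yv=0$ unless $\beta_i=\beta_j$.

Let $p\ge0$ be maximal with $Y'=YJ^p\ne0$. Then $Y'^*=\pm Y'$ and $Y'J=0$. Therefore

$$
Y'=\sum_{i,j}c_{ij}\ell_i\ell_j^*,\qquad|c_{ij}|=|c_{ji}|,\qquad c_{ij}=0\ \text{ unless }\beta_i=\beta_j.
$$

Let $j$ index the last nonzero column of $(c_{ij})$. By the symmetry, $c_{ij}=0$ for $i>j$. So whenever $c_{ij}\ne0$, we have $\dim V_i\ge\dim V_j$ and $\beta_i=\beta_j$.

For each such $i$, define $X_i$ by $X_iJ^l\zeta_i=J^l\zeta_j$, and let it vanish on the other summands. It commutes with $B$, has range in $V_j$, and satisfies $\ell_j^*X_i=\ell_i^*$. Put

$$
X=J^p\sum_i\bar c_{ij}X_i,\qquad v=\sum_ic_{ij}\ell_i\ne0.
$$

Then $YX=vv^*$, so $\operatorname{tr}(YXP)=v^*Pv>0$. The real part of $X$ belongs to $\mathcal L$ and gives the same trace.

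**Step 2: a curve that preserves the constraints.**

Let $V_{i_1}$ and $V_{i_2}$ be the blocks of $\lambda$ and $\mu$ in the hypothesis. After exchanging names if necessary, $i_1<i_2$, so that $\dim V_{i_2}=r_0$. Define

$$
EJ^l\zeta_{i_2}=J^{\,l+\dim V_{i_1}-r_0}\zeta_{i_1},
$$

and let $E$ vanish on the other summands. Since $\lambda^q=\mu^q$, the real matrix $X_0=E+\bar E$ commutes with $B$. Its component from $V_{i_2}$ to $V_{i_1}$ is $E$ or $2E$. For every matrix in $\mathcal L$ this component is zero, because the two blocks lie in different real blocks.

For $(s,X)\in\mathbb R\times\mathcal L$, put $T=I+sX_0+X$ and consider the equations

$$
\operatorname{tr}\big(Y(TPT^*-P)\big)=0\qquad\text{for all }Y\in\mathcal Y. \tag{10}
$$

They hold at $(0,0)$. There, the derivative in $X$ sends $X$ to the functional $Y\mapsto2\operatorname{tr}(YXP)$. By Step 1, this map from $\mathcal L$ to the dual of $\mathcal Y$ is onto. The implicit function theorem gives a smooth solution $X(s)$ with $X(0)=0$. The resulting matrices $T_s$ commute with $B$ and are invertible for small $s$.

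**Step 3: matching the noise.**

The adjoint of $\Phi$ is $\Phi^*(Y)=\sum_{i<q}(A^i)^*YA^i$, and

$$
A^*\Phi^*(Y)A-\Phi^*(Y)=B^*YB-Y.
$$

Thus $\ker\Phi^*\subseteq\mathcal Y$. By (10), $T_sPT_s^*-P$ is orthogonal to this kernel, so it lies in the range of $\Phi$. Using the pseudoinverse, set

$$
\bar Q_s=Q+\Phi^\dagger(T_sPT_s^*-P).
$$

Then $\Phi(\bar Q_s)=T_sPT_s^*$, and $\bar Q_s\succ0$ for small $s$. The required curve is

$$
(A,\ CT_s^{-1},\ \bar Q_s,\ R,\ T_s\Sigma_0T_s^*).
$$

In the coordinates $T_s^{-1}x$, it has state matrix $A_s=T_s^{-1}AT_s$, output matrix $C$ and initial covariance $\Sigma_0$. It satisfies (7).

**Step 4: separation.**

The vector $v_0=J^{r_0-1}\zeta_{i_2}$ is an eigenvector of $A$ for $\mu$, and $Ev_0$ is one for $\lambda$. With $\dot T$ the derivative of $T_s$ at zero,

$$
\frac{d}{ds}A_sv_0\Big|_{s=0}=(A-\mu I)\dot Tv_0.
$$

The component of this vector in $V_{i_1}$ is $(\lambda-\mu)Ev_0$ or twice that, so it is nonzero. Hence $s\mapsto A_sv_0$ is injective on some interval $[0,s_0]$.

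For $s\ne s'$ in this interval, let $\Delta=A_s-A_{s'}$. This matrix commutes with $B$, so $\Delta v_0\ne0$ is an eigenvector of $B$ with eigenvalue $\mu^q$. Detectability gives $C\Delta v_0\ne0$. Therefore

$$
C\Delta B^k\zeta_{i_2}=\mu^{qk}\sum_{l<r_0}\frac{k^l}{l!}\,C\Delta J^l\zeta_{i_2}
$$

has norm at least a positive multiple of $k^{r_0-1}$ for large $k$. This proves (8). ∎

### C.2 Proof of Lemma 5

Let $H$ consist of the states $x_0,x_q,\dots,x_{t_0}$ and the readings delivered up to time $t_0$. Let $G$ consist of the learner's random seed and the pairs $(x_{k+q}-Bx_k,\ v_{k+q})$ for $k=t_0,t_0+q,\dots$.

By (7), the conditional law of $G$ given $(s,H)$ is fixed. So $G$ is independent of $(s,H)$. Both $x_t$ and $\tilde y_{t+1}$ are functions of $(H,G)$.

The law of the states in $H$ does not depend on $s$. Given these states and $s$, the readings in $H$ have a positive Gaussian density, since $R\succ0$. By Bayes' formula, the posterior of $s$ given $H$ has a density.

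Draw $s'$ independently from this posterior. Then $s'\ne s$ almost surely, and $G$ is independent of $(s,s',H)$. Given $(H,G)$, the variables $s$ and $s'$ are independent and identically distributed.

Put $\varepsilon'(t)=\varepsilon(t)+t^{1/4}$, which is still $o(t^{r_0-1/2})$. Condition on $(H,G)$, and use Jensen's inequality and the triangle inequality. This gives

$$
\mathbb P\big(\|CA_sx_t-\tilde y_{t+1}\|\le\varepsilon'(t)\big)^2\le\mathbb P\big(\|C(A_s-A_{s'})x_t\|\le2\varepsilon'(t)\big). \tag{11}
$$

The right side does not involve the learner. Given $(s,s',H)$, the vector in it is Gaussian, and the trace of its covariance is

$$
\sum_{k<(t-t_0)/q}\|C(A_s-A_{s'})B^kP^{1/2}\|_F^2.
$$

By (8), for large $t$ some coordinate has variance at least $c(s,s')t^{2r_0-1}$, with $c(s,s')>0$. So the conditional probability tends to zero. By dominated convergence, the right side of (11) tends to zero as well.

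Finally, $y_{t+1}-CA_sx_t=Cw_t+v_{t+1}$ has covariance bounded uniformly in $s$ and $t$. Its norm exceeds $t^{1/4}$ with probability tending to zero. ∎

### C.3 From one bad round to regret

**Lemma C.1.** *Fix a system, a schedule and a learner. Suppose that $\operatorname{Cov}(e_k)\preceq\sigma_N^2I$ for all $k\le N$. Almost surely, for all large $N$ at which every sensor is delivered,*

$$
\mathcal R_N\ge\tfrac14\|y_N-\tilde y_N\|^2-c\,\sigma_N^2\log N.
$$

*Proof.* Let $d_k$ be $\hat y_k-\tilde y_k$ with the coordinates outside $S_k$ set to zero. Put $L_N=\sum_{k\le N}\|d_k\|^2$. Then

$$
\mathcal R_N=L_N+2\sum_{k\le N}e_k^*d_k.
$$

The innovation $e_k$ is independent of the earlier delivered readings and the learner's seed, and these determine $d_k$ and all earlier terms. Successive conditioning gives, for $\eta=1/(2\sigma_N^2)$,

$$
\mathbb E\exp\Big(-\eta\sum_{k\le N}e_k^*d_k-\tfrac12\eta^2\sigma_N^2L_N\Big)\le1.
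$$

By Markov's inequality and the Borel–Cantelli lemma, the exponent is at most $2\log N$ for all large $N$. Hence $\mathcal R_N\ge L_N/2-8\sigma_N^2\log N$.

If every sensor is delivered at time $N$, then $L_N\ge\frac12\|y_N-\tilde y_N\|^2-\|e_N\|^2$. Gaussian tails give $\|e_N\|^2\le c\sigma_N^2\log N$ for all large $N$. ∎

### C.4 Final step

Take the curve from Lemma 4. Decreasing $\varphi$ only strengthens the claim, so assume $\varphi(N)\le\log(N+2)$. Put

$$
\varepsilon(t)^2=(t+1)^{2r_0-1}\big/\sqrt{\varphi(t+1)}.
$$

The schedule delivers all sensors at the multiples of $q$ and at times $N_j=t_j+1$, and nothing otherwise. We choose $t_j\in q\mathbb N$ inductively. Apply Lemma 5 with initial time $0$ for $j=1$, and with initial time $t_{j-1}+q$ afterwards. Take $t_j$ so large that the probability in that lemma is at most $2^{-j}$ for every learner.

Since $(B,C)$ is detectable, a stable observer that uses only the readings at multiples of $q$ has bounded error covariance. Propagating its estimate for fewer than $q$ steps preserves this. The Kalman filter is at least as accurate, which proves the first claim.

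Now fix a learner. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $s$, almost surely $\|y_{N_j}-\tilde y_{N_j}\|>\varepsilon(t_j)$ for all large $j$. Lemma C.1 then gives, for all large $j$,

$$
\mathcal R_{N_j}\ge\frac{N_j^{2r_0-1}}{4\sqrt{\varphi(N_j)}}-c\log N_j\ge\frac{N_j^{2r_0-1}}{\varphi(N_j)}.\qquad∎
$$

## D Proofs of the extensions

**Proof of Proposition 2.** If $(y_k)$ is the output for $A$, then $((-1)^ky_k)$ has the law of the output for $-A$. So the readings delivered before time $N$ have the same law under both systems, and the two Kalman predictions at time $N$ are opposite functions of them.

By orthogonality of the innovations, $\mathbb E\mathcal R_N\ge\mathbb E\|\hat y_N-\tilde y_N\|^2$. The average of the right side over the two systems is at least

$$
\mathbb E\|\hat y_N\|^2=\mathbb E\|y_N\|^2-\mathbb E\|e_N\|^2.
$$

Here $\mathbb E\|y_N\|^2=n+\sum_{t=0}^N\|A^t\|_F^2$. Comparison with the predictor $Ay_{N-1}$ gives $\mathbb E\|e_N\|^2\le2n+\|A\|_F^2$. Subtracting proves the claim. ∎

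**Proof of Proposition 3.** Replace $r$ by $r_g$ in (6) and in the definition of $Z$. The proof of Theorem 1 used nonresonance only in Lemma 1, to exclude a nonzero solution of $b^2$ that vanishes on a $g$-dense set. The roots of the new $b$ have $\kappa_\lambda>r_g$, so Lemma A.2 and the definition of $r_g$ still exclude such a solution. The rest of the proof is unchanged.

Now suppose that each root resonates with at most one other, and that $r_g\ge1$. By Lemma A.2, some nonzero sequence $c_\lambda\lambda^t+c_\mu\mu^t$ vanishes on a $g$-dense set, where $\lambda,\mu$ resonate and $\kappa_\lambda,\kappa_\mu\ge r_g$. Its zeros lie in one residue class modulo the order $q$ of $\lambda/\mu$. Hence $q\le g$. The construction of Corollary 1, applied to this pair, uses gap at most $q$ and gives the matching lower bound. ∎

**Proof of Proposition 4.** We may assume $g(k)\le1+\log(k+1)$ and $\varphi(N)\le\log(N+2)$. Take $\varepsilon$ as in Appendix C.4 with $r_0=1$, and let $s$ be uniform on $[0,1]$. Enumerate the rationals. We construct the schedule together with nested nondegenerate closed intervals $\mathcal I_j\subset(0,1)$, starting from $\mathcal I_0=[1/4,3/4]$.

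At stage $j$, choose a rational $p/q$ in the interior of $\mathcal I_{j-1}$. For $\alpha=p/q$, the family is $(q,1)$-aliased: we have $B=I$ and $P=qI$, and nontrivial rotations about different axes differ.

Extend the schedule by full deliveries up to a multiple $t_0$ of $q$ with $g(t_0)\ge q$. Then deliver only at multiples of $q$ up to $t_j\in q\mathbb N$, and at $N_j=t_j+1$. By Lemma 5, we can take $t_j$ so large that, for every learner,

$$
\mathbb P\big(\|y_{N_j}-\tilde y_{N_j}\|\le\varepsilon(t_j)\big)\le2^{-j}.
$$

The law of $(s,y_0,\dots,y_{N_j})$ is continuous in $\alpha$ in total variation, because the output covariance is continuous in $(\alpha,s)$ and at least $I$. So the same bound holds with $2^{1-j}$ for all $\alpha$ near $p/q$. Choose $\mathcal I_j\subset\mathcal I_{j-1}$ inside this neighborhood so that it omits the $j$-th rational.

Any $\alpha\in\bigcap_j\mathcal I_j$ is irrational, so the eigenvalues $1,e^{\pm2\pi i\alpha}$ do not resonate. Propagating the last delivered output shows that $\operatorname{Cov}(e_k)\preceq(g(k)+2)I$. The Borel–Cantelli lemma, Fubini's theorem and Lemma C.1 now give, for almost every $s$, almost surely for all large $j$,

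$$
\mathcal R_{N_j}\ge\frac{N_j}{4\sqrt{\varphi(N_j)}}-c\log^2N_j\ge\frac{N_j}{\varphi(N_j)}.\qquad∎
$$
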